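# When Is Task-driven Latent Feasibility Computable? Zeros of the Blur and Global Nonconvex Deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Task-driven Latent Feasibility (TLF) constrains an image to minimize a deblurring energy with a nonconvex total variation prior. The available convergence theory concerns critical points. We ask whether the global minimum can be approximated in polynomial time, uniformly in the regularization weight and without strong convexity. The answer depends on the zero set of the kernel's Fourier transform. If the zeros are isolated and simple, there is a polynomial-time approximation scheme (PTAS), even when the blur is singular. If the zero set contains a curved arc, then approximation within any constant factor is NP-hard for intensities in $[0,1]$. Consequently, almost every kernel admits a PTAS. Among centrally symmetric kernels, almost every one whose transform has a zero is inapproximable.

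## I. Introduction

Maximum a posteriori estimation of a sharp image from a blurred observation $b$ commonly leads to

$$\min_{x\in[0,1]^N}G(x)=\tfrac12\|Kx-b\|^2+\lambda\|\nabla x\|_q^q. \tag{1}$$

Here $x$ is an $n\times n$ periodic image, $N=n^2$, and $K$ is convolution with a finitely supported kernel $k$. The prior sums $|x_u-x_v|^q$ over adjacent pixels, with $0^0=0$. The case $q=1$ is total variation [2]. Exponents $q<1$ fit natural images better [3], but make the problem nonconvex.

The TLF framework of Liu, Mu, Chen, Fan and Luo [1] uses the minimizers of this energy as the feasible set of a second model. It replaces the exact minimization by splitting steps and proves convergence to a critical point of the outer objective. It leaves open whether a nearly feasible image can be computed at all. Its authors also stress that imaging data terms often fail to be strongly convex. Related work provides descent theory [4], smoothing methods for this prior [5], and stationarity rates for bilevel problems with a convex inner level [6]. These results do not bound the ratio between the computed energy and $\min G$.

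Such ratios are known when the data term separates over pixels [7], [8], which excludes blur. Planar Markov random fields admit a PTAS for maximizing nonnegative scores [9], but the minimization problem is inapproximable [9], [10]. Hardness of $\ell_q$-regularized least squares is known when the matrix is part of the input [11]. This says nothing about a fixed small kernel. In computational photography, spectral zeros are avoided because they destroy information [12]. We show that their geometry also governs the complexity of (1).

Fix $k$ and a rational $q$, and let $(n,b,\lambda)$ be the input. The weight $\lambda$ scales with the noise variance, so uniformity in $\lambda$ covers the low-noise regime. Put

$$\hat k(\xi)=\sum_vk_ve^{-i\xi\cdot v},\qquad Z=\{\xi\in(\mathbb R/2\pi\mathbb Z)^2:\hat k(\xi)=0\},$$

and assume throughout that $\hat k(0)\ne0$. We say that $k$ has **simple zeros** if $Z$ is empty, or if $Z$ is finite and $|\hat k(\xi)|\ge c\operatorname{dist}(\xi,Z)$ for some $c>0$. It has a **curved zero set** if $Z$ contains an analytic arc that is not a straight segment. Our contributions are as follows.

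- For kernels with simple zeros and $0<q\le1$, we give a PTAS for (1). The exponent of its running time depends on neither $\lambda$ nor the image size (Theorem 1).
- For every rational kernel with a curved zero set and every $0\le q<1$, we prove that constant-factor approximation is NP-hard (Theorem 2). This applies to any polynomial-time module, whether designed or trained.
- We deduce a classification of almost all kernels and of almost all symmetric kernels. We also identify a computational role for the proximal term in data-driven TLF (Section IV).

Recursive cutting, patching and dynamic programming come from Arora [13] and Mitchell [14]. Gluing in a strip of low energy is De Giorgi's device [15], and our counting argument is an entropy estimate in the spirit of [16]. The reduction uses Knapp's wave packets [18]. To our knowledge, the new ingredients are the recursively computed templates, the gluing rule (4), and the encoding of covering constraints by waves that the blur suppresses.

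## II. The Proposed Algorithmic Framework

In this section $k$ has simple zeros and $0<q\le1$. We allow $k$ to be vector valued, so that $K$ stacks several convolutions and $Z$ is their common zero set. Constants $c,C,C_1$ depend only on $k$ and $q$. Images are extended periodically to $\mathbb Z^2$, and $B(p,t)$ is the square of $\ell_\infty$ radius $t$ about $p$.

Let $\epsilon$ be smaller than a suitable constant, and set

$$S=N+\lambda+\lambda^{-1}+\|b\|_\infty+\epsilon^{-1},\qquad \gamma=S^{-9},\qquad m=\lceil\epsilon^{-1}\log S\rceil .$$

Let $\delta$ be the largest power of two with $\delta^2+\lambda\delta^q\le\gamma$. The algorithm uses the gray levels $\mathcal X=\delta\mathbb Z\cap[0,1]$, and $\Pi$ maps a real number to its nearest gray level. We count arithmetic operations. All estimates tolerate evaluation errors of size $S^{-C}$.

### A. A Local Control Energy

Compute a minimizer $y\in[0,1]^N$ of the convex function $\|Ky-b\|^2$.

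For each $\omega\in Z$, interpolation gives a finite filter $H_\omega$ whose symbol equals $1$ at $\omega$ and $0$ at the other points of $Z\cup\{0\}$. Since $Z=-Z$, we may take $H_{-\omega}=\overline{H_\omega}$. Then $H=\sum_\omega H_\omega$ is real and annihilates constants. Define

$$(\nabla^\omega u)_v=\big(e^{-i\omega_l}u_{v+\mathbf e_l}-u_v\big)_{l=1,2},\qquad \mathcal Du=\big((I-H)u,\ (\nabla^\omega H_\omega u)_{\omega\in Z}\big).$$

Every symbol in $\mathcal D$ vanishes on $Z$, and is therefore bounded by $C|\hat k|$. Hence $\|\mathcal Du\|\le C\|Ku\|$. The control density is

$$e_v(x)=\gamma+|(Kx-b)_v|^2+|(\mathcal D(x-y))_v|^2+\lambda|\nabla x|_v^q,$$

where $|\nabla x|_v^q=\sum_l|x_{v+\mathbf e_l}-x_v|^q$. Since $\|K(x-y)\|\le2\|Kx-b\|$ for feasible $x$,

$$\sum_ve_v(x)\le N\gamma+CG(x). \tag{2}$$

For any density $f_v$, write $f(T;x)=\sum_{v\in T}f_v(x)$. Let the integer $\rho\ge1$ bound the range of all the filters. For a rectangle $R$, let $R^+$ be the set of pixels within distance $\rho$ of its closure.

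### B. Templates and Codewords

A *patch* of integer scale $t\ge t_0:=4\rho$ is a square $P=B(p,5t)$. An *anchor* is a pair $(\theta,c)\in\mathbb C^Z\times[0,1]$. It defines the penalty

$$\phi_v(x)=t^{-2}\Big|x_v-y_v-\sum_{\omega\in Z}\theta_\omega e^{i\omega\cdot v}\Big|^2+\lambda t^{-1}|x_v-c|^q .$$

A *template* for the patch and anchor is an image $z\in\mathcal X^{P^+}$ that minimizes $(e+\phi)(P;z)$ within a factor $2$. The algorithm stores one template for each patch and anchor that it uses.

A *cut* is an axis-parallel segment that divides a half-open integer rectangle in two. Its *collar* is the set of pixels within distance $\rho$ of it. A cut of length $s\le1/\epsilon$ is *short*, and every $\mathcal X$-valued function on its collar is a *codeword*.

For a longer cut, parametrized by $j\in[0,s]$, put

$$t(j)=\big\lfloor\min\{t_0+s/m,\ j/20,\ (s-j)/20\}\big\rfloor .$$

Start at $j_1=20t_0$, set $j_{i+1}=j_i+t(j_i)$, and keep all $j_i\le s-20t_0$. This gives centers $p_i$, scales $t_i=t(j_i)$ and patches $P_1,\dots,P_M$. The scales grow geometrically, stay constant and then shrink geometrically. The following properties result.

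- **(P1)** $M\le Cm$. Each patch meets at most $C$ others, and intersecting patches have comparable scales. Consecutive patches share at least $ct_i^2$ pixels.
- **(P2)** The squares $B(p_i,2t_i)$ cover all but $C$ pixels of the collar.
- **(P3)** The sets $P_i^+$ lie within $6(t_0+s/m)$ of the cut. They are farther than $\rho$ from the two perpendicular lines through its endpoints.

For a power of two $\bar J\in[\gamma,C_1S^3]$, let $a$ and $a_i$ be the largest powers of two with $a^2\le\bar J$ and $\lambda t_ia_i^q\le\bar J$. A sequence of anchors $(\theta_i,c_i)$ is *admissible* if, for some such $\bar J$, the entries of $\theta_i$ have real and imaginary parts in $a\mathbb Z$, $|\theta_i|\le C_1$, $c_i\in a_i\mathbb Z$, and

$$\sum_{i<M}\big(|\theta_{i+1}-\theta_i|^2+\lambda t_i|c_{i+1}-c_i|^q\big)\le C_1M\bar J. \tag{3}$$

We use a gradual partition and a sharp one. For the gradual partition, put

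$$\eta_i(v)=\min\{1,(3-|v-p_i|_\infty/t_i)_+\},\qquad \chi_i=\eta_i\prod_{l<i}(1-\eta_l).$$

For the sharp one, let $\sigma_i$ be the indicator of $B(p_i,2t_i)\setminus\bigcup_{l<i}B(p_l,2t_l)$. Each $\chi_i$ is $C/t_i$-Lipschitz, and $\sum\chi_i\le1$. On $\bigcup B(p_i,2t_i)$ we have $\sum\chi_i=\sum\sigma_i=1$.

A codeword of a long cut is obtained from the templates $z_i$ of an admissible sequence. On the covered part of the collar it equals

$$\Pi\Big(\sum_i\big[\chi_iHz_i+\sigma_i(I-H)z_i\big]\Big), \tag{4}$$

and on the remaining pixels it takes arbitrary values in $\mathcal X$.

*Remark 1.* A gradual transition is expensive for the prior when $q<1$. A sharp transition in a wave that the blur suppresses is expensive for the data term. Rule (4) blends these waves gradually and cuts the rest of the image sharply.

### C. The Algorithm

**Algorithm 1 (SOLVE).** The objective is a sum of terms $g_v$ of range $\rho$. A state consists of a rectangle $R$, the at most four earlier cuts that contain its sides, and a codeword for each of these cuts. Its table entry is an image on $R^+$ that agrees with the codewords, if one is found.

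1. If $R$ is a single pixel, minimize by exhaustive search.
2. Otherwise try every cut of $R$ and every codeword for that cut.
3. Join the entries of the two parts, whose domains overlap exactly in the collar. Keep the cheapest result.

On a patch, start from $R=P$ with no codewords. On the periodic grid, first try every column as a cut of length $n$, and then every row as a cut starting and ending on that column. For each consistent pair of codewords, start from the resulting square.

**Algorithm 2 (global feasibility module).**

1. In order of increasing scale, compute the templates by applying SOLVE to $e+\phi$.
2. Apply SOLVE to $G$.
3. Return the better of this result and the best constant image.

Call an image *structured* if the domain has a recursive subdivision into pixels such that the image restricts to a codeword on every collar. By induction, SOLVE does at least as well as every structured image.

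## III. Approximability Analysis

### A. Simple Zeros

**Theorem 1.** *Let $k$ have simple zeros and let $0<q\le1$. Algorithm 2 uses $S^{C/\epsilon}$ operations and returns $x\in[0,1]^N$ with*

$$G(x)\le(1+C\epsilon)\min_{[0,1]^N}G .$$

**Lemma 1.** *Every cut has at most $S^{C/\epsilon}$ codewords, and they can be listed within this bound. Only $S^C$ templates are needed in total.*

*Proof.* For short cuts, use $|\mathcal X|\le S^C$. For a long cut, there are $S^C$ choices for $\bar J$, the first anchor and the uncovered pixels.

Let $n_i$ be the least positive integer such that the $i$th term of (3) is at most $n_i\bar J$. Then $\sum n_i\le(C_1+1)M$, so there are at most $2^{(C_1+1)M}$ sequences $(n_i)$. Given $n_i$ and the $i$th anchor, the next anchor has at most $(Cn_i)^C$ possible values, because $t_{i+1}\asymp t_i$. The product of these numbers is at most $e^{CM}\le S^{C/\epsilon}$.

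Finally, there are polynomially many patches. All anchors lie in a bounded part of a dyadic grid of mesh at least $S^{-C}$. ∎

**Lemma 2.** *Consider a long cut and put $T=\bigcup P_i$. Let $f=e$, or let $f=e+\phi$, where $\phi$ belongs to a patch of scale $t\ge\max t_i$ that contains $T$. For every $\mathcal X$-valued $x$ there is an $\mathcal X$-valued $x'$ such that*

- *$x'=x$ outside $\bigcup B(p_i,3t_i)$,*
- *$x'$ restricts to a codeword on the collar,*
- *$f(T;x')\le Cf(T;x)$.*

*Proof.* Let $J_i=e(P_i;x)$ and $\Sigma=\sum J_i$. By (P1), $\Sigma\le Cf(T;x)$. Let $\bar J$ be $\Sigma/M$ rounded up to a power of two.

*Choice of anchors.* Put $u=x-y$, and let $\theta^*_{i,\omega}$ be the mean of $e^{-i\omega\cdot v}(H_\omega u)_v$ over $P_i$. The Poincaré inequality gives

$$t_i^{-2}\sum_{v\in P_i}\big|e^{-i\omega\cdot v}(H_\omega u)_v-\theta^*_{i,\omega}\big|^2\le CJ_i .$$

Join each pair of pixels of $P_i$ by a horizontal and a vertical segment, and use subadditivity of $|\cdot|^q$. Averaging over one endpoint gives a value $c_i^*$ of $x$ with

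$$\lambda t_i^{-1}\sum_{v\in P_i}|x_v-c_i^*|^q\le CJ_i .$$

Comparing on $P_i\cap P_{i+1}$ yields

$$|\theta^*_{i+1}-\theta^*_i|^2+\lambda t_i|c^*_{i+1}-c^*_i|^q\le C(J_i+J_{i+1}).$$

Round these anchors toward zero to the meshes $a$ and $a_i$. The result is admissible if $C_1$ is large enough. Since $u=(I-H)u+\sum H_\omega u$, the corresponding penalties satisfy $\phi_i(P_i;x)\le C(J_i+\bar J)$.

The image $x$ is a competitor in each template problem. Hence $(e+\phi_i)(P_i;z_i)\le C(J_i+\bar J)$. For $w_i=z_i-x$, the triangle inequality now gives

$$\sum_i\sum_{P_i}\Big(|Kw_i|^2+|\mathcal Dw_i|^2+\frac{|w_i|^2}{t_i^2}+\lambda|\nabla w_i|^q+\frac{\lambda|w_i|^q}{t_i}\Big)\le C\Sigma. \tag{5}$$

*Gluing.* Define

$$x''=x+\sum_i\big[\chi_iHw_i+\sigma_i(I-H)w_i\big],\qquad x'=\Pi x''.$$

On the covered part of the collar, $x$ cancels and $x'$ equals (4). This proves the first two assertions. In what follows, rounding errors contribute at most $C|T|(\delta^2+\lambda\delta^q)\le C\Sigma$.

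*Quadratic terms.* The image $\bar x=x+\sum\chi_iw_i$ is a pointwise convex combination of feasible images, so it takes values in $[0,1]$. Therefore $|x'-\bar x|\le|x''-\bar x|+\delta$. Moreover,

$$x''-\bar x=\sum_i(\sigma_i-\chi_i)(I-H)w_i .$$

Since $I-H$ is a component of $\mathcal D$, (5) and (P1) give $\|x'-\bar x\|^2\le C\Sigma$.

If $A$ is $K$ or $\mathcal D$, then

$$|A(\chi_iw_i)-\chi_iAw_i|(v)\le Ct_i^{-1}\max_{B(v,\rho)}|w_i| .$$

Thus (5) gives $\|A(\bar x-x)\|^2\le C\Sigma$. Combining these estimates,

$$\|K(x'-x)\|^2+\|\mathcal D(x'-x)\|^2\le C\Sigma .$$

If $\phi$ is present, we also have $t^{-2}\|x'-x\|^2\le C\Sigma$, because $t\ge t_i$.

*Terms of order $q$.* Write instead

$$x''-x=\sum_i\sigma_iw_i+\sum_i(\chi_i-\sigma_i)Hw_i .$$

Since $H$ annihilates constants, $|Hw_i|^q(v)\le C\sum_{B(v,\rho)}|\nabla w_i|^q$. So the second sum, and hence its gradient, has $\|\cdot\|_q^q\le C\Sigma/\lambda$.

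The jumps of $\sigma_i$ lie on at most $C$ rows and columns. For any row or column $\ell$ of $P_i$, subadditivity along the perpendicular lines gives

$$\sum_\ell|w_i|^q\le Ct_i^{-1}\sum_{P_i}|w_i|^q+\sum_{P_i}|\nabla w_i|^q .$$

By (5), $\lambda\|\nabla(x''-x)\|_q^q\le C\Sigma$. The map $\Pi$ increases each difference by at most $\delta$, so $\lambda\sum_T|\nabla x'|^q\le C\Sigma$.

If $\phi$ is present, the same decomposition and $|x'-x|\le|x''-x|+\delta$ give $\lambda t^{-1}\|x'-x\|_q^q\le C\Sigma$. Every term of $f(T;x')$ is now bounded by $Cf(T;x)$. ∎

*Proof of Theorem 1.* For a template problem, take $g=f=e+\phi$. For the final problem, let $g$ be the density of $G$ and take $f=e$. In both cases $0\le g\le f$.

Assume that valid templates are available for all the cuts involved. We claim that every $\mathcal X$-valued $x$ has a structured modification $x^\sharp$ with

$$\sum_vg_v(x^\sharp)\le\sum_vg_v(x)+C\epsilon\sum_vf_v(x). \tag{6}$$

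Proceed from the top down, always dividing the longer side of the current rectangle $R$ in its middle third. Aspect ratios remain at most $3$. A short cut needs no modification.

For a long cut of length $s$, average over the possible positions. For one of them, the strip in (P3) carries at most $C(1/m+1/s)f(R;x)$. Apply Lemma 2 there. By (P3), earlier collars and terms outside $R$ are unchanged. Both $g(R;\cdot)$ and $f(R;\cdot)$ increase by at most $\kappa_Rf(R;x)$, where $\kappa_R=C(1/m+1/s)$. The first two cuts of the periodic grid are treated in the same way, averaging over all $n$ positions.

By induction on the subdivision, the total increase of $g$ is at most $(Q-1)\sum f_v(x)$, where $Q$ is the largest product $\prod(1+\kappa_R)$ along a branch. Side lengths decrease geometrically along a branch, and long cuts have $s>1/\epsilon$. Therefore

$$\log Q\le C\big(m^{-1}\log n+\epsilon\big)\le C\epsilon,$$

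which proves (6).

Cuts inside a patch use only patches of smaller scale. For small $\epsilon$, (6) shows that SOLVE has ratio $1+C\epsilon\le2$ on a template problem. By induction on the scale, all stored templates are valid. The constant $C$ does not grow in this induction, since Lemma 2 uses only the factor $2$.

Let $x^*$ minimize $G$, with value $G^*$. Suppose first that $G^*\ge S^{-6}$. Then

$$G(\Pi x^*)\le(1+\epsilon)G^*+CN\gamma/\epsilon\le(1+C\epsilon)G^*,$$

and (2) and (6) give the stated ratio.

Suppose now that $G^*<S^{-6}$. The range $\Delta=\max x^*-\min x^*$ satisfies $\lambda\Delta\le\lambda\Delta^q\le G^*$. A constant image equal to one value of $x^*$ has residual norm at most

$$\sqrt{2G^*}+C\sqrt N\,G^*/\lambda\le(1+C\epsilon)\sqrt{2G^*},$$

so Step 3 gives the ratio.

Each state involves at most four codewords, and each transition one more. Lemma 1 therefore gives the running time. ∎

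*Remark 2.* Theorem 1 also holds for minimization over $\mathbb R^N$, as in [1]. A minimizer has range at most $(G(0)/\lambda)^{1/q}$, and its mean is bounded by $S^C$ because $\hat k(0)\ne0$. An affine rescaling reduces the problem to (1).

### B. Curved Zero Sets

**Theorem 2.** *Let $k$ be a scalar rational kernel with a curved zero set, and let $0\le q<1$. Approximating the minimum in (1) within any constant factor is NP-hard. This holds even for inputs with $\|b\|_\infty\le C$ and $N^{-C}\le\lambda\le1$.*

We use the theorem of Dinur, Guruswami, Khot and Regev [17]. For every $r\ge3$ and $\varepsilon>0$, it is NP-hard to approximate the minimum vertex cover size $\mathrm{vc}$ of an $r$-uniform hypergraph within $r-1-\varepsilon$.

Each vertex will be represented by a beam of waves that $K$ nearly annihilates. Nonnegativity of the intensities forces some vertex of every hyperedge to have amplitude at least of order $1/r$ times the full amplitude. Such a beam still pays a fraction of order $r^{-q}$ of the full prior cost.

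*Proof.* Constants $c,C$ remain independent of $r$. The symbols $O$, $o$ and $\lesssim$ may depend on $r$, and $o$ refers to $n\to\infty$. Write $u_v=\sum_\xi\hat u(\xi)e^{i\xi\cdot v}$, summed over the grid frequencies $\xi\in\frac{2\pi}n\mathbb Z^2$ modulo $2\pi$.

**Step 1: the arc.** Take an analytic arc $\Gamma\subset Z$ with nonzero curvature. For $v\ne0$, the function $\xi\mapsto v\cdot\xi$ is nonconstant on $\Gamma$. By the Riemann–Lebesgue lemma, the mean of $|\hat k(j\xi)|^2$ over $\Gamma$ tends to $\sum k_v^2>0$ as $j\to\infty$. So there is a largest integer $j$ with $j\Gamma\subset Z$. Replace $\Gamma$ by $j\Gamma$. Now $\hat k(j\xi)$ does not vanish identically on any subarc when $|j|\ge2$.

After shrinking $\Gamma$, analyticity gives $|\hat k|\asymp\operatorname{dist}(\cdot,\Gamma)^d$ near its interior, for some integer $d\ge1$. Pass to a compact interior subarc, and let $\nu$ be the normal at $\omega\in\Gamma$ pointing toward the center of curvature. For some $\delta_0>0$ and all $|\zeta|\le\delta_0$,

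$$|\hat k(\omega+\zeta)|\asymp\big(|\zeta\cdot\nu|+|\zeta|^2\big)^d\quad\text{unless } c|\zeta|^2\le\zeta\cdot\nu\le C|\zeta|^2 . \tag{7}$$

The upper bound in (7) holds for all $\zeta$, without exception.

Since $0\notin Z$, we may also assume that $|e^{i\xi_l}-1|\ge c$ within $\delta_0$ of $\Gamma$, for one fixed coordinate $l$. Fix a smooth $\psi$ supported in $|\zeta|\le\delta_0/2$ and equal to $1$ near $0$. For a grid frequency $\omega$ within $\delta_0/2$ of $\Gamma$, define

$$A(p)=\sum_\zeta\psi(\zeta)\hat u(\omega+\zeta)e^{i\zeta\cdot p},\qquad p\in\mathbb R^2 .$$

By Poisson summation,

$$A(p)=\sum_{v\in\mathbb Z^2}h(p-v)e^{-i\omega\cdot v}(u_{v+\mathbf e_l}-u_v),$$

where $\hat h(\zeta)=\psi(\zeta)/(e^{i(\omega+\zeta)_l}-1)$. The function $h$ decays rapidly, uniformly in $\omega$. Put $q'=q$ if $q>0$, and $q'=1/4$ if $q=0$. For $\|u\|_\infty\le2$, subadditivity gives

$$\int_{[0,n]^2}|A|^{q'}\le C\|\nabla u\|_{q'}^{q'}\le C\|\nabla u\|_q^q . \tag{8}$$

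**Step 2: the frequencies.** Fix $r$, and set $\alpha=1/(4r)$ and $\tau=1/(20r)$. Choose a smooth, even, $2\pi$-periodic $\beta\ge0$ of mean $1$, supported where $\cos\ge1-\tau/2$. Its first Fourier coefficient $\beta_1$ lies in $[1/2,1]$. For $\omega_0,\dots,\omega_r\in\Gamma$, define weights

$$\varrho_0(v)=\prod_{l=1}^r\beta(\omega_l\cdot v),\qquad \varrho_l(v)=\beta(\omega_0\cdot v)\,\beta(\pi+\omega_l\cdot v)\quad(1\le l\le r).$$

Their expansions have frequencies $j\cdot\omega=\sum_lj_l\omega_l$, with $j\in\mathbb Z^{r+1}$. Choose a finite set $\mathcal J$ of indices outside which the absolute coefficients of each weight sum to at most $\alpha\tau/100$. We require that the $\omega_l$ have pairwise nonparallel normals $\nu_l$, and that for $j\in\mathcal J$:

- $j\cdot\omega\ne0$ modulo $2\pi$, unless $j=0$;
- $\hat k(j\cdot\omega)\ne0$, unless $j$ is a signed unit vector.

Each condition holds on an open dense subset of $\Gamma^{r+1}$. For the second, Step 1 handles indices with one nonzero entry. If $j$ has two or more nonzero entries, the range of $j\cdot\omega$ has interior, so the analytic function $\hat k(j\cdot\omega)$ is not identically zero.

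We may therefore choose all the normals with rational slopes. Such points are isolated solutions of algebraic conditions on $e^{i\omega_l}$, so they are computable.

Apply a change of variables in $GL_2(\mathbb Z)$ that turns $\nu_0$ into the direction $\mathbf e_1$, and carry $\nabla$ and $\psi$ along. It preserves the grid and area. So (8) is unchanged, while the constants in (7) may now depend on $r$.

**Step 3: the instance.** Let the hypergraph have at least one edge, and let $M$ be its total number of vertices and edges. Take a sufficiently large $n_0\ge M^{256d}$, polynomial in $M$. By Dirichlet's theorem, there is $n\in[n_0,n_0^2]$ such that $n\omega_{0,1}/2\pi$ is within $n^{-1/2}$ of an integer.

Move $\omega_0$ to the nearest grid frequency. Its first coordinate changes by $O(n^{-3/2})$ and its second by $O(1/n)$. The conditions of Step 2 persist. Set

$$\eta=n^{-1/(16d)},\qquad L=\eta n,\qquad D=D_0\sqrt n,$$

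and note that $M\le\eta^{-1/16}$. The constant $D_0$ is so large that exceptional vectors in (7) with $|\zeta|\le2/D$ have $\zeta\cdot\nu\le1/n$. Choose a rational $\lambda$ with

$$U:=\lambda nL\asymp\eta^{-1/8}n^{3/2-2d}.$$

Fix a Schwartz function $\varphi\ge0$ of integral $1$ whose Fourier transform is supported in the unit disc. Define local averages

$$\langle f\rangle_p=D^{-2}\sum_{v\in\mathbb Z^2}\varphi\big((p-v)/D\big)f(v).$$

Choose a constant $\Lambda$ such that pixels farther than $\Lambda D$ from $p$ contribute at most $\alpha\tau/100$ to every $\langle\varrho_l\rangle_p$.

Number the vertices from $1$. Vertex $i$ receives the *band* $3iL\le p_2\le(3i+1)L$. Each hyperedge $E=\{i_1,\dots,i_r\}$ receives a *hub* $p_E$ on the row $p_2=0$. Its $l$th *link* is the part of the line $p_E+\mathbb R\nu_l$ inside band $i_l$.

Space the hubs by a large constant times $ML$. Then lines through different hubs stay more than $L$ apart in the region $|p_2|\le5ML$. All hubs and links lie within distance $O(M^2L)=o(n)$ of one another.

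Define $x^0=1/2$, except at the following *marked* pixels.

- Within $\Lambda D$ of a hub, put $x^0_v=-\alpha(1-\tau)$ if $\cos(\omega_l\cdot v)\ge1-\tau$ for all $l\ge1$.
- Within $\Lambda D$ of an $l$th link, put $x^0_v=\alpha\tau$ if $\cos(\omega_0\cdot v)\ge1-\tau$ and $-\cos(\omega_l\cdot v)\ge1-\tau$.

Tests with values between $1-\tau$ and $1-\tau/2$ may be decided arbitrarily, so finite precision suffices. Finally, set $b=Kx^0$.

**Step 4: a cover gives a cheap image.** Take a minimum cover. For each of its vertices, use the *wide beam* $\alpha\cos(\omega_0\cdot v)$, multiplied by a smooth cutoff in $v_2$. The cutoff equals $1$ within $L/4$ of the band and vanishes beyond $L/2$.

For each hyperedge, select one $l$ with $i_l$ in the cover. Use the *thin beam* $\alpha\cos(\omega_l\cdot v)$, multiplied by a smooth cutoff. This cutoff equals $1$ on the rectangle centered at $p_E$ with half-length $n/20$ along $\nu_l$ and half-width $\Lambda D$. It vanishes outside the doubled rectangle.

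Let $u$ be the sum of these beams. Parallel beams are disjoint, so $|u|\le(r+1)\alpha\le1/2$. At the marks of a hub, $u\in[\alpha(1-\tau),\alpha]$. At the marks of a link, the thin beam is present only together with the wide one, so $u\in[-\alpha\tau,\alpha]$. Hence $x^0+u\in[0,1]^N$.

Expand the cutoffs in Fourier integrals and use the upper bound in (7). The blur of a thin beam is pointwise $O(n^{-d})$, on $O(n^{3/2})$ pixels. The blur of a wide beam is $O(n^{-3d/2})$, on $O(nL)$ pixels. Thus

$$\|Ku\|^2\lesssim Mn^{3/2-2d}=o(U).$$

The marks and thin beams occupy $O(Mn^{3/2})=o(nL)$ pixels. Each wide beam occupies at most $n(2L+1)$ pixels. Since $\|\nabla u\|_q^q\le4\|u\|_q^q$, we obtain

$$\min G\le9\alpha^qU\cdot\mathrm{vc}. \tag{9}$$

**Step 5: an optimal image selects a cover.** Now let $x$ be optimal and put $u=x-x^0$. Then $\|u\|_\infty\le2$, and (9) gives

$$\sum_\xi|\hat k(\xi)\hat u(\xi)|^2=n^{-2}\|Ku\|^2\le\eta^{-1/4}n^{-1/2-2d}. \tag{10}$$

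Define the local amplitudes

$$a_l(p)=\langle ue^{-i\omega_l\cdot v}\rangle_p=\sum_\zeta\hat\varphi(D\zeta)\hat u(\omega_l+\zeta)e^{i\zeta\cdot p},$$

where $\omega_l+\zeta$ runs over the grid frequencies.

If $\xi$ stays away from $Z$, then Cauchy–Schwarz and (10) give $\langle ue^{-i\xi\cdot v}\rangle_p=o(1)$, uniformly in $p$. Expand the weights and use Step 2. Up to errors of at most $\alpha\tau/50+o(1)$, we have $\langle\varrho_l\rangle_p=1$ and

$$\langle\varrho_0u\rangle_p=2\beta_1\sum_{l\ge1}\operatorname{Re}a_l(p),\qquad \langle\varrho_lu\rangle_p=2\beta_1\operatorname{Re}\big(a_0(p)-a_l(p)\big).$$

Near a hub or link, the relevant weight is supported on marks, where $u\ge-x^0$. By the choice of $\Lambda$,

$$2\beta_1\sum_{l\ge1}\operatorname{Re}a_l(p_E)\ge\alpha(1-2\tau),\qquad 2\beta_1\operatorname{Re}\big(a_0(p)-a_l(p)\big)\ge-2\alpha\tau, \tag{11}$$

the second inequality holding at every point $p$ of an $l$th link.

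*Transport along $\nu_l$.* Let $\ell=\eta^{1/2}n$. Split $a_l$ using a smooth frequency cutoff in $\ell\,\zeta\cdot\nu_l$ that equals $1$ on $[-1,1]$. The low part is a convolution of the bounded function $a_l$ along $\nu_l$ at scale $\ell$. Its derivative in that direction is therefore $O(1/\ell)$.

On the spectrum of the high part, (7) gives $|\hat k|\gtrsim|\zeta\cdot\nu_l|^d$. For $t\ge1/n$, there are $O(n^2t/D)$ frequencies with $|\zeta|\le1/D$ and $|\zeta\cdot\nu_l|\le t$. By Cauchy–Schwarz and (10), the squared supremum of the high part is

$$\lesssim\eta^{-1/4}n^{-1/2-2d}\cdot n^2D^{-1}\ell^{2d-1}\lesssim\eta^{1/4}.$$

Each link lies within $O(ML)=o(\ell)$ of its hub. Hence $a_l(p)=a_l(p_E)+o(1)$ on the link.

By (11), each hyperedge has an index $l$ with $2\beta_1\operatorname{Re}a_l(p_E)\ge\alpha/(2r)$. For this index, (11) then gives

$$|a_0(p)|\ge\alpha/(8r)\quad\text{along the whole $l$th link.} \tag{12}$$

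*Transport along rows.* Let $A$ be the function in (8) with $\omega=\omega_0$. Let $\bar A(p_2)$ be its row mean, and let $A_-$ be its part with $\zeta_1<0$.

Apply (7) at the original position of $\omega_0$. Its displacement is negligible in each of the following ranges of grid frequencies.

- If $\zeta_1<0$ and $\psi(\zeta)\ne0$, then $|\hat k(\omega_0+\zeta)|\gtrsim n^{-d}$.
- If $\zeta_1\ne0$ and $|\zeta|\le1/D$, then $|\hat k(\omega_0+\zeta)|\gtrsim|\zeta_1|^d$.
- If $\zeta_1=0$, $|\zeta|\ge\eta/D$ and $\psi(\zeta)\ne0$, then $|\hat k(\omega_0+\zeta)|\gtrsim(\eta^2/n)^d$.

The multiplier of $a_0-\bar A$ is $\mathfrak m(\zeta)=\hat\varphi(D\zeta)-\psi(\zeta)\mathbf 1_{\zeta_1=0}$. It is $O(\eta)$ when $\zeta_1=0$ and $|\zeta|\le\eta/D$. Consequently,

$$(1+n|\zeta_1|)\,|\mathfrak m(\zeta)|\lesssim(n/\eta^2)^d|\hat k(\omega_0+\zeta)|+\eta .$$

Use Cauchy–Schwarz in $\zeta_1$, Parseval's identity in $\zeta_2$, and (10). The result is

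$$\frac1n\int_0^n\sup_{p_1}|a_0-\bar A|^2\,dp_2\lesssim\eta^{-1/4}n^{-1/4}+\eta^2\lesssim\eta^2 .$$

The first of the three bounds above similarly gives $n^{-2}\int|A_-|^2\lesssim\eta^2$.

Put $\varsigma=\alpha/(16r)$. By Markov's inequality, all rows outside a set of measure $O(\eta^2n)=o(L)$ satisfy

$$\sup_{p_1}|a_0-\bar A|\le\varsigma,\qquad \frac1n\int_0^n|A_-|^{q'}dp_1\le\varsigma^{q'}/2 .$$

If such a row meets a link satisfying (12), then $|\bar A|\ge\varsigma$ on it.

*The cost of a weak beam.* On each row, $A-A_-$ has only nonnegative frequencies. It is the boundary value of a polynomial on the unit disc whose value at $0$ is $\bar A$. The $q'$th power of the modulus of this polynomial is subharmonic. On the rows just described, it follows that

$$\frac1n\int_0^n|A|^{q'}dp_1\ge|\bar A|^{q'}-\frac1n\int_0^n|A_-|^{q'}dp_1\ge\varsigma^{q'}/2 .$$

The bands that contain a link satisfying (12) form a vertex cover. Integrate over these bands and apply (8). Since $\|\nabla x^0\|_q^q=o(nL)$, we get

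$$\min G\ge\lambda\big(\|\nabla u\|_q^q-\|\nabla x^0\|_q^q\big)\ge c\,(\alpha/r)^{q'}U\cdot\mathrm{vc}. \tag{13}$$

By (9) and (13), $\min G$ determines $\mathrm{vc}$ within a factor $Cr^q$ if $q>0$, and within $Cr^{1/2}$ if $q=0$. The constant $C$ is independent of $r$, and the reduction is polynomial for each fixed $r$. For large $r$, any constant-factor approximation of $\min G$ would therefore approximate $\mathrm{vc}$ within $r-2$. This is NP-hard by [17]. ∎

## IV. Applications for Image Modeling

### A. Generic and Symmetric Blur

**Corollary 1.** *Let $0<q<1$, and consider kernels supported in $\{-a,\dots,a\}^2$ with $a\ge1$.*

1. *For every rational kernel in an open set of full measure, problem (1) has a PTAS in the sense of Theorem 1.*
2. *Among kernels with $k_v=k_{-v}$, there is an open set of full measure whose rational members obey a dichotomy. If $\hat k$ has no zero, there is a PTAS. Otherwise, every constant-factor approximation is NP-hard.*

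*Proof.* For $\xi\notin\{0,\pi\}^2$, the real-linear map $k\mapsto\hat k(\xi)\in\mathbb C$ is onto. Generically, the four excluded points are not zeros. By parametric transversality, $0$ is a regular value of $\hat k$ for almost every $k$. This condition is open, and it implies simple zeros.

For symmetric kernels, $\hat k$ is real, and changing $k_0$ adds a constant to it. By Sard's theorem, $Z$ is empty or a regular analytic curve on an open set of full measure. It remains to exclude straight segments.

If $Z$ contains a segment with direction $\nu$, then $t\mapsto\hat k(\xi+t\nu)$ vanishes identically. Suppose that the corner entries of $k$ are nonzero. The maximum of $\nu\cdot v$ over the support must then be attained at least twice, so $\nu$ is parallel to an axis. In that case all row polynomials of $k$, or all column polynomials, have a common root. The middle and outer rows have independent coefficients, so their resultant is generically nonzero. The same holds for columns. Theorems 1 and 2 now apply. ∎

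For example, $k=(\delta_0+\delta_{\mathbf e_1}+\delta_{\mathbf e_2})/3$ has exactly two zeros, $\pm(2\pi/3,-2\pi/3)$, and both are simple. It admits a PTAS, although $K$ is singular whenever $3$ divides $n$. The five-point average, which is the smallest discrete defocus blur, vanishes on the curve $\cos\xi_1+\cos\xi_2=-1/2$. It admits no constant-factor approximation unless P = NP.

### B. Data-driven Feasibility

The data-driven module of [1] minimizes $G(x)+\frac\mu2\|x-\tilde x\|^2$, where $\tilde x$ is a network output, here taken in $[0,1]^N$. Its safeguard shrinks $\mu$ geometrically when outputs are rejected.

For fixed $\mu>0$, this is problem (1) for the vector kernel $(k,\sqrt\mu\,\delta_0)$, which has no zeros. Theorem 1 then gives a PTAS for every kernel. For $\mu\le\lambda/N$, the added term is at most $\lambda/2=o(U)$, so Theorem 2 still holds. Thus, for a blur with a curved zero set and $0<q<1$, a fixed proximal weight makes the module approximable. This property is lost once the weight becomes polynomially small.

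### C. The Wavelet Objective

Theorem 1 also covers the outer objective of [1] when the wavelet transform has a fixed number of levels. Let

$$F(x)=\tfrac12\|Kx-b\|^2+\lambda\|Wx\|_q^q,$$

where $W$ is orthonormal with finite filters and all coefficients are penalized. Add $\lambda|x_v|^q$ to $e_v$, and enlarge $\rho$ to cover the range of $W$. The proof then changes in four places.

- Inequality (2) holds with $F$, because $W^{-1}$ has finite range.
- The left side of (5) gains the term $\lambda|w_i|^q$. This gives $\lambda\|x'-x\|_q^q\le C\Sigma$, so Lemma 2 persists.
- Each term of $F$ is bounded by $C$ times the control energy in its window. This suffices for (6).
- When $\min F<S^{-6}$, every minimizer has $\|x^*\|_\infty\le C\min F/\lambda$, so the constant-image argument applies.

## V. Conclusions

The global approximability of the latent feasibility model depends on the zeros of the blur. With simple isolated zeros, the waves that the blur suppresses in a patch are described by finitely many amplitudes, and this leads to a PTAS. With a curved zero set, such waves can carry covering constraints across the image, and constant-factor approximation is NP-hard.

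The algorithm is a complexity result and is not proposed as a practical solver. Three cases remain unresolved: the PTAS at $q=0$, kernels whose zero sets contain straight lines or degenerate points but no curved arc, and curved zero sets without the constraint on intensities.

## References

[1] R. Liu, P. Mu, J. Chen, X. Fan, and Z. Luo, "Investigating task-driven latent feasibility for nonconvex image modeling," arXiv:1910.08242.

[2] L. Rudin, S. Osher, and E. Fatemi, "Nonlinear total variation based noise removal algorithms," *Physica D*, vol. 60, 1992.

[3] D. Krishnan and R. Fergus, "Fast image deconvolution using hyper-Laplacian priors," *NIPS*, 2009.

[4] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Math. Program.*, vol. 137, 2013.

[5] P. Merino, D. Riera, and D. Villacís, "DC optimization for quasinormed total variation image reconstruction," arXiv:2611.36587.

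[6] R. Merchav and S. Sabach, "A first-order method for nonconvex simple bi-level optimization," arXiv:2611.39663.

[7] Y. Boykov, O. Veksler, and R. Zabih, "Fast approximate energy minimization via graph cuts," *IEEE TPAMI*, vol. 23, 2001.

[8] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships," *J. ACM*, vol. 49, 2002.

[9] E. Fox-Epstein, R. Levin, and D. Meierfrankenfeld, "PTAS for MAP assignment on pairwise Markov random fields in planar graphs," arXiv:1504.01311.

[10] M. Li, A. Shekhovtsov, and D. Huber, "Complexity of discrete energy minimization problems," arXiv:1607.08905.

[11] X. Chen, D. Ge, Z. Wang, and Y. Ye, "Complexity of unconstrained $L_2$–$L_p$ minimization," *Math. Program.*, vol. 143, 2014.

[12] R. Raskar, A. Agrawal, and J. Tumblin, "Coded exposure photography: motion deblurring using fluttered shutter," *ACM Trans. Graph.*, vol. 25, 2006.

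[13] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *J. ACM*, vol. 45, 1998.

[14] J. S. B. Mitchell, "Guillotine subdivisions approximate polygonal subdivisions," *SIAM J. Comput.*, vol. 28, 1999.

[15] G. Dal Maso, *An Introduction to Γ-Convergence*. Birkhäuser, 1993.

[16] M. Š. Birman and M. Z. Solomjak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Mat. Sb.*, vol. 73, 1967.

[17] I. Dinur, V. Guruswami, S. Khot, and O. Regev, "A new multilayered PCP and the hardness of hypergraph vertex cover," *SIAM J. Comput.*, vol. 34, 2005.

[18] E. M. Stein, *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton University Press, 1993.
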